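\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathsf I}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Dimensionality Reduction and Information Compression by Weight Decay in Mean-Field Noisy Tanh Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that weight decay makes the hidden layers of a wide noisy neural network nearly low-dimensional, a property that estimators of smoothed entropy based on principal component analysis (PCA) have had to assume. We consider fully connected networks of width $D$ and fixed depth in the mean-field scaling. The activation is bounded and analytic in a strip (e.g.\ tanh), the loss is smooth and Lipschitz, the inputs are bounded, and the noise level and weight decay $\gamma>0$ are fixed. For every data distribution and at every stationary point of the training objective, the variance of a hidden layer outside its top $d$ principal components is $O(De^{-cd^{1/r}}+1/D)$. The constants, including $r$, do not depend on the width, the input dimension or the data. The mutual information (MI) between the input and a hidden layer can be of order $D$ at initialization, and it follows that gradient flow eventually reduces it to $O((\log D)^{r+1})$. At stationary points, the PCA estimator measures this MI to accuracy $O(1/D)$ from quasi-polynomially many samples. For one hidden layer and small $\gamma$, we find the worst case of the MI over data distributions and global minimizers. It is $(\log D)^{\Theta(\gamma^{-2})}$ for tanh, where the lower bound uses a linear loss and holds for infinitely many $D$. For ReLU with the logistic loss it is $\Theta(D^{1/3})$.
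\end{abstract}

\section{Introduction}
This work concerns the dimension and the information content of hidden layers in trained neural networks. In the noisy network model of \cite{goldfeld2019}, a hidden layer has the form
\[
T=S+\sigma Z,\qquad Z\sim\mathcal N(0,I_D),
\]
where $S\in\R^D$ is the vector of activations and $Z$ is injected noise. The information that the layer holds about the input $X$ is then a difference of smoothed entropies,
\begin{equation}\label{eq:MI}
\I(X;T)=h(S+\sigma Z)-h(S+\sigma Z\,|\,X).
\end{equation}
Without structural assumptions, estimating a smoothed entropy takes a number of samples exponential in $D$ \cite{goldfeld2020}.

Greenewald, Kingsbury and Yu \cite{gky} proposed to project $S$ onto $d\ll D$ principal components first. Their error bound is useful when the variance left unexplained by these components is small. They motivate this condition by the manifold hypothesis, but do not prove it for any trained network. They also observe that the estimated MI of their MNIST network barely moves during training, and leave the reason open.

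The second point belongs to a longer debate. Shwartz-Ziv and Tishby \cite{szt} reported that training eventually \emph{compresses} $\I(X;T)$. Saxe et al.\ \cite{saxe} observed this for tanh but not for ReLU. Later experiments connected compression to the clustering of representations \cite{goldfeld2019} and to $\ell_2$ regularization \cite{chelombiev}; see \cite{adilova} for a recent discussion. Two questions therefore underlie the approach of \cite{gky}. Does training make hidden layers low-dimensional, and does it compress them?

We answer both in the affirmative for wide fully connected networks in the mean-field scaling, trained with weight decay, with an activation such as tanh. Beyond bounded inputs, nothing is assumed about the data, and the network need not reach a minimizer. Polylogarithmically many principal components (in $D$) capture all but $O(1/D)$ of the variance of each layer at any stationary point. The MI is then polylogarithmic as well. With one hidden layer, we show that the power of the logarithm is of the right order and that the conclusion fails for ReLU. We also show that, without weight decay, the MI can remain of order $D$ for a training time of order $D$.

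Low-rank effects of training have been proved in several other settings. Galanti et al.\ \cite{galanti} show that minibatch SGD with weight decay keeps weight matrices close to rank of order $\text{batch size}/(\text{step size}\times\text{weight decay})$. That bound comes from the short memory of SGD, and it becomes vacuous for large batches or vanishing step sizes. Mousavi-Hosseini et al.\ \cite{mousavi} prove convergence to a low-dimensional subspace for Gaussian inputs, when the label depends on few directions. Timor et al.\ \cite{timor} obtain rank bounds that come from large depth, and Xu et al.\ \cite{xu} show that the weight \emph{updates} of smooth networks can concentrate in a small subspace. To our knowledge, faster-than-polynomial spectral decay at all stationary points, uniformly in the width and the data, was not previously known.

Our method is a Lyapunov--Schmidt reduction, of the kind used to place the steady states of the Navier--Stokes equations on a finite-dimensional analytic manifold \cite{foias}. We combine it with the principle that holomorphic images of low-dimensional sets lie close to low-dimensional subspaces \cite{cohen}. The new observation is that all neurons of a trained layer approximately solve one equation, for which this reduction is global and independent of every dimension in the problem.

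\section{Noisy Networks with Weight Decay}
We first fix the model. The training data $(X,Y)$ have an arbitrary distribution, for instance the empirical distribution of a data set. The input $X$ lies in the unit ball of $\R^p$, for any $p$, or of a separable Hilbert space. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm, and logarithms are natural.

The network has $K$ hidden layers of width $D\ge2$. Starting from $H_0=X$, it computes
\begin{equation}\label{eq:net}
S_\ell=\phi\big(\sqrt D\,W_\ell H_{\ell-1}\big),\qquad T_\ell=S_\ell+\sigma Z_\ell,\qquad H_\ell=T_\ell/\sqrt D,\qquad \ell=1,\dots,K,
\end{equation}
and outputs the scalar or vector $F=W_{K+1}H_K$. Here $\phi$ acts coordinatewise, $\sigma>0$, and the $Z_\ell\sim\mathcal N(0,I_D)$ are independent of each other and of the data.\footnote{Biases can be included by appending a constant coordinate to each $H_\ell$. This changes only the constants in Section~\ref{sec:main}.} For a loss $\cL$, training decreases
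\begin{equation}\label{eq:R}
R(W)=\E\,\cL(F,Y)+\frac\gamma2\|W\|^2,\qquad \|W\|^2=\sum_{\ell=1}^{K+1}\|W_\ell\|^2,
\end{equation}
where the expectation is over both the data and the noise.

Between hidden layers, \eqref{eq:net} is the usual rule $S_\ell=\phi(W_\ell T_{\ell-1})$, so the factors $\sqrt D$ matter only at the input and the output. This is the mean-field, or feature learning, scaling \cite{mei,yang}. Bounded $\|W\|$ allows every neuron to have activity of order one, so a layer can have total variance of order $D$.

\begin{definition}[Regular network]
The network is \emph{regular} if the following hold.
\begin{enumerate}
\item The activation satisfies $|\phi|,|\phi'|\le1$ on $\R$ and has a bounded holomorphic extension to a strip around $\R$.
\item The gradient of $\cL(\cdot,y)$ has norm at most $1$ and is $1$-Lipschitz, for every $y$, and $\E|\cL(0,Y)|<\infty$.
\end{enumerate}
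\end{definition}
Examples are the tanh and sigmoid activations, with the logistic loss, the Huber loss, or half the softmax cross-entropy.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\E[SS^T]$. The variance unexplained by $d$-dimensional PCA is
\[
L_d(S)=\sum_{i>d}\lambda_i=\min_{\dim\mathcal V\le d}\E\dist(S,\mathcal V)^2,
\]
where $\mathcal V$ ranges over linear subspaces. Since Gaussians maximize entropy under a second moment constraint,
\begin{equation}\label{eq:IL}
\I(X;T_\ell)\le h(T_\ell)-h(\sigma Z_\ell)\le\frac d2\log\Big(1+\frac{\E|S_\ell|^2}{\sigma^2}\Big)+\frac{L_d(S_\ell)}{2\sigma^2}.
\end{equation}

Finally, we recall the estimator of \cite{gky}. It takes $2n$ independent samples of $S$. The first $n$ give the $D\times d$ matrix $\hat V$ of top eigenvectors of the sample second moment matrix. With $\hat P$ the empirical distribution of $\hat V^TS$ over the other $n$, it returns
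\begin{equation}\label{eq:est}
\hat h_{PCA}=h\big(\hat P*\mathcal N(0,\sigma^2I_d)\big)+\frac{D-d}2\log(2\pi e\sigma^2).
\end{equation}

\section{Dimension and Information of Trained Layers}\label{sec:main}
Throughout this section the network is regular and $\gamma>0$. The positive constants $c$, $C$ and the integer $r$ depend only on $(\phi,\sigma,\gamma,K)$. We write $\eps=\|\nabla R(W)\|$, so that $\eps=0$ at stationary points. The results hold when the network is evaluated on any input distribution on the unit ball, whether or not it is the training distribution.

\begin{theorem}\label{thm:main}
For all weights $W$, every hidden layer $\ell$ and every $d\ge1$,
\begin{equation}\label{eq:main}
L_d(S_\ell)\le C\Big(D\exp\big(-c\,d^{1/r}\big)+D\eps^2+\frac1D\Big).
\end{equation}
For one hidden layer we can take $r=\lceil C_\phi/\gamma^2\rceil$, where $C_\phi$ depends only on $\phi$.
\end{theorem}

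The first term in \eqref{eq:main} describes the spectrum of a converged layer. The second accounts for incomplete training, and the third for the effect of the injected noise on the gradient. Since only $\eps$ appears, the bound applies to the output of any training algorithm. It is a statement about large width: the constants, including $r$, grow rapidly with $K$ and $1/\gamma$.

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}, in three steps. (1) After the outgoing weights are eliminated, the incoming weights of every neuron approximately solve the same equation $w=\Psi(w)$. (2) The derivative of $\Psi$ is controlled by the second moment matrix of the layer's input, which has bounded trace. Hence $\Psi$ is a contraction outside $r$ principal directions, and its fixed points lie on an analytic graph over $\R^r$. (3) For any input, the activations are therefore close to the values of one analytic function of $r$ variables at $D$ fixed points. Polynomial approximation places them near a fixed subspace.

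\begin{theorem}\label{thm:flow}
For all weights $W$ and every hidden layer $\ell$,
\begin{equation}\label{eq:info}
\I(X;T_\ell)\le C(\log D)^{r+1}+CD\eps^2 .
\end{equation}
Let $\I_t$ be the value of $\I(X;T_\ell)$ at time $t$ of the gradient flow $\dot W=-\nabla R(W)$, from any initialization. There is a time $t_0\le C\log(2+\|W(0)\|)$ such that, for all $t>0$,
\[
\frac1t\int_{t_0}^{t_0+t}\I_s\,ds\le C(\log D)^{r+1}+\frac{CD}t .
\]
Moreover, $\limsup_{t\to\infty}\I_t\le C(\log D)^{r+1}$.
\end{theorem}

In particular, the time-averaged MI is polylogarithmic after a training time of order $D/\log D$ beyond $t_0$. Proposition~\ref{prop:none} below shows that it can start at order $D$. Theorem~\ref{thm:main} also supplies the hypothesis that \cite{gky} needs.

\begin{corollary}\label{cor:est}
There are constants $C_1,C_2$, depending only on $(\phi,\sigma,\gamma,K)$, such that for $d=\min\{D,\lceil C_1(\log D)^r\rceil\}$ and $n\ge\exp(C_2(\log D)^{r+1})$, the estimator \eqref{eq:est} applied to $S_\ell$ satisfies
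\[
\E\big|\hat h_{PCA}-h(T_\ell)\big|\le C\big(D\eps^2+1/D\big).
\]
The same error bound holds for $\I(X;T_\ell)$, estimated through \eqref{eq:MI} by averaging the conditional estimates over $D^4$ independent inputs.
\end{corollary}

The error is measured on the whole layer, not per neuron, and no eigenvalue gap is required. The proofs of Theorem~\ref{thm:flow} and Corollary~\ref{cor:est} are in Appendices~\ref{app:flow} and~\ref{app:est}.

\section{Sharpness}
We now examine the exponent $r$, the activation and the weight decay in turn. The proofs are in Appendices~\ref{app:tanh}--\ref{app:none}.

\subsection{The power of the logarithm}
With one hidden layer, \eqref{eq:info} gives $\I(X;T_1)\le(\log D)^{O(\gamma^{-2})}$ at stationary points, for small $\gamma$ and large $D$. This order is attained by a regular network.

\begin{theorem}\label{thm:tanh}
Let $K=1$, $\phi=\tanh$ and $\cL(f,y)=-yf$ with $y\in\{-1,0,1\}$. There is an absolute constant $c_0>0$ such that, for all $0<\gamma\le c_0$ and $\sigma>0$, some data distribution with inputs in the unit ball of a Hilbert space has the following property. For infinitely many $D$, there is a global minimizer of $R$ with
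\[
\I(X;T_1)\ge(\log D)^{c_0/\gamma^2}.
\]
\end{theorem}
By \eqref{eq:IL}, the exponent $r$ in Theorem~\ref{thm:main} must therefore also be of order at least $\gamma^{-2}$.

\subsection{ReLU networks}
One might suspect that the compression in Theorem~\ref{thm:flow} comes from small weights alone. ReLU networks show that it does not, since their minimizers also have bounded $\|W\|$.

\begin{theorem}\label{thm:relu}
Let $K=1$, $\phi(a)=\max\{a,0\}$, $\cL(f,y)=\log(1+e^{-yf})$ with $y\in\{-1,1\}$, and $0<\gamma\le1/10$. Let $X$ follow the training distribution.
\begin{enumerate}
\item For every data distribution, every global minimizer of $R$ satisfies $\I(X;T_1)\le4\gamma^{-1}(D/\sigma^2)^{1/3}$.
\item For every sufficiently large $D$, there are a finitely supported data distribution and a global minimizer with $\I(X;T_1)\ge cD^{1/3}$, where $c>0$ depends only on $(\sigma,\gamma)$.
\end{enumerate}
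\end{theorem}
In the worst case, tanh and ReLU layers are thus separated in the direction observed in \cite{saxe}. The lower bounds in Theorems~\ref{thm:tanh} and~\ref{thm:relu} each exhibit one global minimizer. We do not claim that they hold for all minimizers, or for the one that gradient flow selects.

\subsection{Training without weight decay}
\begin{proposition}\label{prop:none}
Let $\phi=\tanh$, with the logistic loss and any depth $K$. Let $X$ be uniform on $\{\pm D^{-1/2}\}^D$, with arbitrary labels $Y\in\{-1,1\}$, and initialize all weights independently from $\mathcal N(0,1/D)$. There is $c>0$, depending only on $\sigma$, such that $\I(X;T_1)$ has expectation at least $cD$ at initialization. If $\gamma=0$, the same bound holds at every time $t\le cD$ of gradient flow.
\end{proposition}
On this example, any fixed $\gamma>0$ makes the time-averaged MI polylogarithmic within a period during which $\gamma=0$ leaves it linear in $D$. The training recipe reported for the MNIST network of \cite{gky} has no weight decay, which suggests a reason for its flat MI curves. That network is convolutional and scaled differently, however, so our results do not apply to it directly.

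\section{Conclusion}
We showed that, in the mean-field scaling with weight decay, the hidden layers of regular networks are nearly low-dimensional at every stationary point, for every data distribution with bounded inputs. This gives a compression theorem for gradient flow and a guarantee for PCA-based entropy estimation on trained networks. For one hidden layer, the worst-case MI is polylogarithmic in the width for tanh and of order $D^{1/3}$ for ReLU. The correct dependence of $r$ on the depth, and the effect of normalization layers, remain open.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{IEEEproof}
Since $|S_\ell|^2\le D$, we may assume $\eps\le1$. By Cauchy's estimates, there are $\rho,\kappa>0$ such that $|\phi|,|\phi'|,|\phi''|\le\kappa$ on the strip $|\im z|<\rho$. Until the last step, expectations refer to the training distribution.

\paragraph{Bounds on the weights}
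Let $a_k=\sqrt D\,W_kH_{k-1}$ be the preactivations. The backpropagated signals are
\begin{equation}\label{eq:back}
\Delta_{K+1}=\nabla\cL(F,Y),\qquad\Delta_k=\phi'(a_k)\odot\big(W_{k+1}^T\Delta_{k+1}\big),
\end{equation}
where $\odot$ is the coordinatewise product. In terms of these,
\begin{equation}\label{eq:grad}
\nabla_{W_k}R=\gamma W_k+\E[\Delta_kH_{k-1}^T],\qquad|\Delta_k|\le\prod_{i>k}\|W_i\|,\qquad\E|H_{k-1}|\le1+\sigma .
\end{equation}
Hence $\gamma\|W_k\|\le1+(1+\sigma)\prod_{i>k}\|W_i\|$, and downward induction gives $\|W_k\|\le C$ for all $k$. There is therefore a constant $B$ with $|\Delta_k|\le B$ for all $k\ge2$ and all values of the data and noise. If $K=1$, we can take $B=1$.

\paragraph{The equation of a neuron}
Fix a layer $\ell$ and write $H=H_{\ell-1}$, $\Delta=\Delta_{\ell+1}$. Let $w_j$ be $\sqrt D$ times the $j$th row of $W_\ell$, and let $v_j$ be $\sqrt D$ times the $j$th column of $W_{\ell+1}$. Thus $S_{\ell,j}=\phi(w_j\cdot H)$. The corresponding row and column of \eqref{eq:grad}, multiplied by $\sqrt D$, read
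\begin{align}
\gamma w_j+\E\big[(v_j\cdot\Delta)\,\phi'(w_j\cdot H)H\big]&=g_j,\label{eq:row}\\
\gamma v_j+\E\big[\phi(w_j\cdot H)\Delta\big]+\sigma s_j&=g_j',\label{eq:col}
\end{align}
where $s_j=\E[Z_{\ell,j}\Delta]$ and $\sum_j(|g_j|^2+|g'_j|^2)\le D\eps^2$. In particular, in every layer,
\begin{equation}\label{eq:v}
|v_j|\le C(1+|g_j'|).
\end{equation}

Put $A=1$ if $K=1$, and $A=1+2\sigma$ otherwise. Gaussian concentration gives $\mathbb P(|H|>A\,|\,X=x)\le e^{-D/2}$ for every $x$ in the unit ball. Let $\bar H=H\mathbf 1\{|H|\le A\}$, let $(\bar H',\Delta')$ be an independent copy of $(\bar H,\Delta)$, and define
\[
\Psi(w)=\gamma^{-2}\,\E\big[(\Delta\cdot\Delta')\,\phi(w\cdot\bar H')\,\phi'(w\cdot\bar H)\,\bar H\big].
\]
The law of $(\bar H,\Delta)$ is held fixed here, so the map $\Psi$ is the same for all neurons in the layer.

Solve \eqref{eq:col} for $v_j$ and substitute into \eqref{eq:row}. Replacing $H$ by $\bar H$ in the result costs at most $C\E[(1+|H|)\mathbf 1\{|H|>A\}]\le Ce^{-D/4}$. We obtain
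\begin{equation}\label{eq:ej}
e_j:=|w_j-\Psi(w_j)|\le C\big(|g_j|+|g_j'|+|s_j|+e^{-D/4}\big).
\end{equation}

\paragraph{Effect of the injected noise}
Let a superscript $0$ denote quantities computed with $Z_\ell$ replaced by zero. Then $\Delta^0$ is independent of $Z_\ell$. The coordinates of $Z_\ell$ are orthonormal in $L^2$, so Bessel's inequality gives
\[
\sum_j|s_j|^2=\sum_j\big|\E[Z_{\ell,j}(\Delta-\Delta^0)]\big|^2\le\E|\Delta-\Delta^0|^2 .
\]
Let $\xi=|W_{\ell+1}Z_\ell|/\sqrt D$, so that $\E\xi^2=\|W_{\ell+1}\|^2/D\le C/D$. Propagating forward, we have $|a_k-a_k^0|\le C\sqrt D\,\xi$ for $\ell<k\le K$, and $|F-F^0|\le C\xi$. Hence $|\Delta_{K+1}-\Delta_{K+1}^0|\le C\xi$.

Now let $\ell<k\le K$. By \eqref{eq:v} for layer $k$, the $j$th entry of $W_{k+1}^T\Delta_{k+1}$ is at most $C(1+|g'_j|)/\sqrt D$ in absolute value, where $g'_j$ refers to that layer. Therefore \eqref{eq:back} gives
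\begin{align*}
|\Delta_k-\Delta_k^0|^2&\le C|\Delta_{k+1}-\Delta^0_{k+1}|^2+\frac CD\sum_j\min\{1,|a_{k,j}-a_{k,j}^0|^2\}\,(1+|g'_j|^2)\\
&\le C|\Delta_{k+1}-\Delta_{k+1}^0|^2+C(\xi^2+\eps^2).
\end{align*}
By downward induction, $\E|\Delta-\Delta^0|^2\le C(1/D+\eps^2)$. With \eqref{eq:ej}, this yields
\begin{equation}\label{eq:sum}
\sum_je_j^2\le C\big(D\eps^2+1/D\big).
\end{equation}

\paragraph{Reduction to $r$ variables}
Set
\[
\beta=2\kappa^2B^2/\gamma^2,\qquad r=\lceil2\beta A^2\rceil .
\]
For $K=1$ this is $r=\lceil4\kappa^2/\gamma^2\rceil$, as claimed. Extend $w\cdot\bar H$ linearly to complex $w$. On the convex set $\Omega=\{w:|\im w|<\rho/A\}$, the map $\Psi$ is holomorphic and satisfies $|\Psi|\le r$. It is real for real $w$.

Let $\Sigma=\E[\bar H\bar H^T]$, so that $\tr\Sigma\le A^2$. Differentiating $\Psi$ in a direction $u$ produces two terms, with the factors $u\cdot\bar H'$ and $u\cdot\bar H$ respectively. By the Cauchy--Schwarz inequality, for all complex $u,z$ and all $w\in\Omega$,
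\[
|z^*\Psi'(w)u|\le\beta\,|\Sigma^{1/2}z|\,|\Sigma^{1/2}u| .
\]
Let $P$ project onto the top $r$ eigenvectors of $\Sigma$, and let $Q=I-P$.\footnote{If the space has dimension below $r$, take $P=I$. The argument then applies with fewer variables.} The $(r+1)$th eigenvalue of $\Sigma$ is at most $A^2/r$. On $\Omega$ we therefore have
\begin{equation}\label{eq:contr}
\|\Psi'\|_{op}\le r,\qquad\|Q\Psi'Q\|_{op}\le\tfrac12 .
\end{equation}

Identify the range of $P$ with $\R^r$, and let $u\in\mathbb C^r$ lie in the tube $|\im u|<\rho/(4Ar)$. Consider the closed convex set of complex $q$ in the range of $Q$ with $|\im q|\le\rho/(2A)$. For such $q$ we have $u+q\in\Omega$. Comparing with the value of $\Psi$ at the real part of $u+q$, \eqref{eq:contr} gives
\[
|\im Q\Psi(u+q)|\le\tfrac12|\im q|+r|\im u|\le\rho/(2A).
\]
Thus $q\mapsto Q\Psi(u+q)$ is a $\frac12$-contraction of this set into itself. Let $\Phi(u)$ be its fixed point. The iterates started from $q=0$ are holomorphic in $u$ and converge uniformly, so $\Phi$ is holomorphic on the tube. It is real for real $u$, and it is $2r$-Lipschitz by \eqref{eq:contr}.

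Every neuron lies close to the graph of $\Phi$. Indeed, the fixed point equation gives
\[
|Qw_j-\Phi(Pw_j)|\le e_j+\big|Q\Psi(w_j)-Q\Psi(Pw_j+\Phi(Pw_j))\big|\le e_j+\tfrac12|Qw_j-\Phi(Pw_j)|,
\]
so $|Qw_j-\Phi(Pw_j)|\le2e_j$. Put $u_j=P\Psi(w_j)\in[-r,r]^r$. Since $|Pw_j-u_j|\le e_j$,
\begin{equation}\label{eq:graph}
|w_j-u_j-\Phi(u_j)|\le(3+2r)e_j .
\end{equation}

\paragraph{Polynomial approximation}
For a real vector $x$ with $|x|\le A$, the function
\[
\psi_x(u)=\phi\big((u+\Phi(u))\cdot x\big)
\]
is holomorphic on the tube and bounded there by $\kappa$. Choose $\varrho>1$, depending only on $(\rho,A,r)$, so that the tube contains the product of $r$ Bernstein ellipses with parameter $\varrho$ around $[-r,r]$.

A function bounded by $\kappa$ and holomorphic in such an ellipse has $k$th Chebyshev coefficient at most $2\kappa\varrho^{-k}$ \cite[Thm.~8.1]{trefethen}. Applying this in each variable, the coefficient of $\psi_x$ with multi-index $\alpha$ is at most $2^r\kappa\varrho^{-(\alpha_1+\dots+\alpha_r)}$. So, on $[-r,r]^r$, the function $\psi_x$ is within $C\varrho^{-m}$ of a real polynomial of degree below $m$ in each variable.

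Take $m=\lfloor d^{1/r}\rfloor$, and let $\mathcal V\subset\R^D$ consist of the vectors $(\pi(u_1),\dots,\pi(u_D))$, where $\pi$ ranges over these polynomials. This subspace does not depend on $x$, and $\dim\mathcal V\le m^r\le d$. By \eqref{eq:graph}, for every $|x|\le A$,
\[
\dist\big((\phi(w_j\cdot x))_{j\le D},\mathcal V\big)^2\le CD\varrho^{-2m}+C\sum_je_j^2 .
\]
Now feed the network any input distribution on the unit ball, and apply this bound with $x=H_{\ell-1}$. The event $|H_{\ell-1}|>A$ adds at most $De^{-D/2}\le C/D$ to $\E\dist(S_\ell,\mathcal V)^2$. Together with \eqref{eq:sum}, this proves \eqref{eq:main}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:flow}}\label{app:flow}
\begin{IEEEproof}
For $d\ge(2c^{-1}\log D)^r$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:Lsmall}
L_d(S_\ell)\le C(D\eps^2+1/D).
\end{equation}
Inserting the smallest such integer $d$ into \eqref{eq:IL} proves \eqref{eq:info}.

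The gradient of $R$ is Lipschitz on bounded sets. By \eqref{eq:grad} and variation of constants, the flow satisfies, for $s\le t$,
\begin{equation}\label{eq:duhamel}
\|W_k(t)\|\le e^{-\gamma(t-s)}\|W_k(s)\|+\frac{1+\sigma}\gamma\sup_{s\le\tau\le t}\prod_{i>k}\|W_i(\tau)\| .
\end{equation}
Let $M=2+\|W(0)\|$. Downward induction on $k$, with $s=0$, shows that the flow exists for all time and that $\|W_k(t)\|\le M^C$.

Suppose that all layers above $k$ have norm at most $C$ from some time $s$ on. By \eqref{eq:duhamel}, layer $k$ has norm bounded by a constant from time $s+C\log M$ on. A second downward induction therefore gives $\|W(t)\|\le C$ for all $t\ge t_0$, with $t_0\le C\log M$.

For any weights, $|\E\cL(F,Y)-\E\cL(0,Y)|\le(1+\sigma)\|W_{K+1}\|$. Hence $R(W(t_0))-\inf R\le C$, and
\[
\int_{t_0}^\infty\|\nabla R(W(s))\|^2ds\le C .
\]
Integrating \eqref{eq:info} gives the bound on the time average. The integrand above is uniformly continuous in $s$, so it tends to zero. This gives the last claim.
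\end{IEEEproof}

\section{Proof of Corollary \ref{cor:est}}\label{app:est}
\begin{IEEEproof}
We show that for any random vector $S\in\R^D$ with $|S|^2\le D$, and $T=S+\sigma Z$,
\begin{equation}\label{eq:risk}
\E\big|\hat h_{PCA}-h(T)\big|\le\frac{L_d(S)}{2\sigma^2}+\frac{(\sqrt d+1)D}{\sigma^2\sqrt n}+\frac{(1+\sqrt D/\sigma)^d}n .
\end{equation}
The ingredients are standard; compare \cite{gky,blanchard} for the first step and \cite{goldfeld2020} for the second.

\paragraph{Error of the projection}
Fix $\hat V$ and let $\hat\Pi=\hat V\hat V^T$. The difference $h(T)-h(\hat V^TT)$ is the conditional entropy of the discarded coordinates. Conditioning further on $S$ gives a lower bound, and the Gaussian maximum entropy property gives an upper bound:
\[
0\le h(T)-h(\hat V^TT)-\frac{D-d}2\log(2\pi e\sigma^2)\le\frac{\tr((I-\hat\Pi)\Sigma)}{2\sigma^2},\qquad\Sigma=\E[SS^T].
\]
Let $\Pi$ be the rank-$d$ PCA projection of $\Sigma$, and let $\Sigma_n$ be the sample second moment matrix. Since $\hat\Pi$ is optimal for $\Sigma_n$,
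\[
\tr((I-\hat\Pi)\Sigma)-L_d(S)\le\tr\big((\Pi-\hat\Pi)(\Sigma-\Sigma_n)\big)\le\sqrt{2d}\,\|\Sigma-\Sigma_n\| .
\]
Finally, $\E\|\Sigma-\Sigma_n\|\le D/\sqrt n$.

\paragraph{Error in the projected space}
Let $U=\hat V^TS$, with samples $U_1,\dots,U_n$, and let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_d)$. Put $p=\E\varphi(\cdot-U)$ and $\hat p=\frac1n\sum_i\varphi(\cdot-U_i)$. Then
\[
h(\hat p)=\frac1n\sum_if(U_i)-\mathsf D_{KL}(\hat p\|p),\qquad f(u)=h(\varphi)+\mathsf D_{KL}\big(\varphi(\cdot-u)\,\|\,p\big).
\]
We have $\E f(U)=h(p)$. By convexity of the divergence, $f(U)$ lies in an interval of length $2D/\sigma^2$, so the average has standard deviation at most $D/(\sigma^2\sqrt n)$. Bounding the remaining divergence by the $\chi^2$-divergence,
\[
\E\,\mathsf D_{KL}(\hat p\|p)\le\frac1n\int\frac{\E\varphi(y-U)^2}{\E\varphi(y-U)}\,dy\le\frac1n\int\sup_{u\in[-\sqrt D,\sqrt D]^d}\varphi(y-u)\,dy\le\frac{(1+\sqrt D/\sigma)^d}n .
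\]
This proves \eqref{eq:risk}, and the first claim follows from \eqref{eq:Lsmall} and the choice of $n$.

Theorem~\ref{thm:main} also covers an input distribution concentrated at one point $x$, so the same bound holds for $h(T_\ell|X=x)$. This entropy lies in a fixed interval of length $D/(2\sigma^2)$. Averaging it over $D^4$ independent inputs therefore adds an error of at most $C/D$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:tanh}}\label{app:tanh}
\begin{IEEEproof}
We use rotation invariance to obtain a family of optimal neurons that spans many directions. Constants in this proof may depend on $(\gamma,\sigma)$ unless they are called absolute.

\paragraph{The data}
Let $\xi$ be uniform on the unit sphere of $\R^s$, where $s\ge5$ is chosen below. The input space is $L^2$ of this measure. It is the orthogonal sum of the spaces $\mathcal H_k$ of spherical harmonics of degree $k\ge0$, and we write $w_k$ for the component of $w$ in $\mathcal H_k$.

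We use the following standard facts \cite[Ch.~IV]{stein}. The orthogonal group acts irreducibly on $\mathcal H_k$, whose dimension $N_k$ is of order $k^{s-2}$. There is a unit vector $e_k(\xi)\in\mathcal H_k$ with $\langle f,e_k(\xi)\rangle=f(\xi)/\sqrt{N_k}$ for all $f\in\mathcal H_k$. In particular $\sup|f|\le\sqrt{N_k}\,|f|$.

Put $\tau_k=2^{-k^2-1}$ and $x(\xi)=\sum_k\tau_ke_k(\xi)$, so that $|x(\xi)|\le1$. An example is of one of three equally likely types:
\begin{enumerate}
\item $X=\tau_0e_0$ and $Y=1$, where $e_0$ is the constant function $1$;
\item $X=x(\xi)$ and $Y=-1$;
\item $X=\zeta/\sqrt{N_k}$ and $Y=0$, where $k\ge1$ is drawn with probability $6/(\pi k)^2$ and $\zeta$ is a uniform sign vector in a fixed orthonormal basis of $\mathcal H_k$.
\end{enumerate}

\paragraph{An optimal neuron}
Let $a_w(\xi)=\langle w,x(\xi)\rangle=\sum_k\tau_kw_k(\xi)/\sqrt{N_k}$. With $w_j,v_j$ as in Appendix~\ref{app:main}, the objective is
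\[
R=\frac1D\sum_j\Big[\frac\gamma2(v_j^2+|w_j|^2)-v_jg(w_j)\Big],\qquad g(w)=\frac13\big(\tanh\langle w,\tau_0e_0\rangle-\E\tanh a_w(\xi)\big).
\]
It is minimized by taking $v_j=g(w_j)/\gamma$, with each $w_j$ a minimizer of
\[
J(w)=\frac\gamma2|w|^2-\frac{g(w)^2}{2\gamma}.
\]
A minimizer $w^*$ exists because $g$ is bounded and weakly sequentially continuous.

Consider the vector $w$ with $a_w=1+\eta$, where $\eta=\sqrt s\,\xi_1$. It has $|w|^2=4+16s\le20s$. The variable $\eta$ is symmetric with $\E\eta^2=1$ and $\E\eta^4\le3$, so $\mathbb P(|\eta|\ge\frac12)\ge\frac3{16}$ by the Paley--Zygmund inequality. Also,
\[
\frac{\tanh(1+\eta)+\tanh(1-\eta)}2=\frac{\sinh2}{\cosh2+\cosh2\eta}
\]
is strictly decreasing in $|\eta|$ and equals $\tanh1$ at zero. Hence $g(w)\ge c_1$ for an absolute constant $c_1>0$.

Choose $s=\lfloor c_1^2/(21\gamma^2)\rfloor$, which is at least $5$ for small $\gamma$. Then $J(w)<0$, so $g(w^*)\ne0$. It follows that $a=a_{w^*}$ is not constant, since a constant $a$ would equal its mean $\langle w^*,\tau_0e_0\rangle$ and give $g(w^*)=0$.

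\paragraph{The neuron has components of high degree}
The degree-$k$ component of $a$ is bounded by $\tau_k|w^*|$. On a great circle it is a trigonometric polynomial of degree at most $k$, so it grows at most by the factor $e^{k|\im\theta|}$ at a complex angle $\theta$. Thus $a$ is an entire function of the angle on every great circle.

Choose a circle on which $a$ is not constant. By Picard's theorem, $\cosh a$ has a complex zero. So $b=1/\cosh^2a$ has no entire extension on this circle. By the argument just given for $a$, the norms $|b_k|$ cannot decay faster than every exponential. Hence $|b_k|\ge e^{-Ck}$ for infinitely many $k$.

For $k\ge1$, the condition $\nabla J(w^*)=0$ gives
\[
|w_k^*|=\frac{|g(w^*)|\,\tau_k|b_k|}{3\gamma^2\sqrt{N_k}} .
\]
Therefore $|w^*_k|\ge e^{-Ck^2}$ for infinitely many $k$. Fix a large $k$ with this property.

\paragraph{The information}
Every rotation of $w^*$ also minimizes $J$. By irreducibility, a uniformly random rotation of $w_k^*$ has second moment matrix $|w^*_k|^2I/N_k$. The empirical version from $D$ independent rotations has mean squared Frobenius error at most $|w_k^*|^4/D$. For $D\ge4N_k^2$ there are thus rotations $w_1,\dots,w_D$ of $w^*$, forming a global minimizer of $R$, such that
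\[
\frac1D\sum_j\langle w_j,y\rangle^2\ge\frac{|w_k^*|^2|y|^2}{2N_k}\qquad\text{for all }y\in\mathcal H_k .
\]

The $2^{N_k}$ inputs of type 3 with index $k$ are at distance at least $2/\sqrt{N_k}$ from one another. All preactivations lie in $[-|w^*|,|w^*|]$, where $\tanh'\ge c$. So the corresponding vectors $S_1$ are at squared distance at least $cD|w_k^*|^2/N_k^2$. For $D=\lceil e^{C'k^2}\rceil$ with $C'$ large, this exceeds $16\sigma^2N_k$.

Given the type and $k$, nearest neighbor decoding of $X$ from $T_1$ then errs with probability at most $2^{N_k}e^{-2N_k}\le\frac14$. By Fano's inequality, the conditional MI on this event is at least $cN_k$. The type and the index affect $T_1$ only through $X$, so conditioning on them does not increase the MI. Hence
\[
\I(X;T_1)\ge cN_k/k^2\ge ck^{s-4}\ge c(\log D)^{(s-4)/2}.
\]
If the absolute constant $c_0$ is small enough, then $(s-4)/2>c_0/\gamma^2$ for all $\gamma\le c_0$. The theorem follows by taking $k$ large.
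\end{IEEEproof}

\section{Proof of Theorem \ref{thm:relu}}\label{app:relu}
\begin{IEEEproof}
For ReLU, the output is $F=W_2\phi(W_1X)+\sigma W_2Z_1/\sqrt D$.

\paragraph{Upper bound}
At a global minimizer, $R(W)\le R(0)=\log2$, so $\|W_2\|^2\le2\log2/\gamma$. Let $\Sigma=\E[XX^T]$. Replacing $W_1$ by $W_1-tM$ changes the expected loss by at most $t\|W_2\|\,\|M\Sigma^{1/2}\|$. Letting $t\downarrow0$, minimality gives
\[
\gamma\langle W_1,M\rangle\le\|W_2\|\,\|M\Sigma^{1/2}\|\qquad\text{for all }M.
\]
By the Riesz representation theorem, $W_1=U\Sigma^{1/2}$ with $\|U\|\le\|W_2\|/\gamma$. The preactivation $a=\sqrt D\,W_1X$ thus has second moment eigenvalues $Ds_i^2$, where the $s_i$ are the singular values of $U\Sigma$. Put $\Lambda=\sum_i\log(1+Ds_i^2/\sigma^2)$.

Let $V=a+\sigma Z'$ with independent Gaussian noise $Z'$, and let $\hat a$ be the best linear estimate of $a$ from $V$. Then $\I(X;V)\le\Lambda/2$. Since $\phi$ is $1$-Lipschitz,
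\[
\I(X;T_1|V)\le\frac{\E|\phi(a)-\phi(\hat a)|^2}{2\sigma^2}\le\frac{\E|a-\hat a|^2}{2\sigma^2}=\frac12\sum_i\frac{Ds_i^2}{\sigma^2+Ds_i^2}\le\frac\Lambda2 .
\]
Hence $\I(X;T_1)\le\Lambda$.\footnote{The entropic Kneser--Poulsen theorem \cite{aishwarya} would give $\Lambda/2$.}

Horn's inequality \cite[Thm.~3.3.14]{horn} states that $\sum_is_i(U\Sigma)^q\le\sum_is_i(U)^qs_i(\Sigma)^q$ for $q>0$. With $q=2/3$ and H\"older's inequality, it gives $\sum_is_i^{2/3}\le\|U\|^{2/3}(\tr\Sigma)^{2/3}$. Since $\tr\Sigma\le1$ and $\log(1+x)\le3x^{1/3}$,
\[
\Lambda\le3\Big(\frac D{\sigma^2}\Big)^{1/3}\Big(\frac{2\log2}{\gamma^3}\Big)^{1/3}\le\frac4\gamma\Big(\frac D{\sigma^2}\Big)^{1/3}.
\]

\paragraph{Lower bound}
Let $m=\lfloor D^{1/3}\rfloor$ and $Y=1$. With equal probability, let $X=(1,0)$ or $X=(0,\zeta/\sqrt m)$, where $\zeta$ is uniform on $\{\pm1\}^m$. Write $v=\|W_2\|$, let $\alpha_0$ be the norm of the first column of $W_1$, and let $\alpha_1$ be the norm of its other columns. With $G\sim\mathcal N(0,1)$, the function
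\[
\cL_v(f)=\E\,\cL(f+\sigma vG/\sqrt D,1)
\]
is convex and decreasing.

On the first input, $W_2\phi(W_1X)\le v\alpha_0$. On inputs of the second kind, its mean is at most $v\alpha_1/(2\sqrt m)$, because $\E\phi(u\cdot\zeta)\le|u|/2$. By Jensen's inequality,
\[
R(W)\ge J(v,\alpha_0,\alpha_1):=\frac12\cL_v(v\alpha_0)+\frac12\cL_v\Big(\frac{v\alpha_1}{2\sqrt m}\Big)+\frac\gamma2(v^2+\alpha_0^2+\alpha_1^2).
\]

Equality can be attained for any $v,\alpha_0,\alpha_1\ge0$. Use $D'=2m\lfloor D/(2m)\rfloor$ neurons, and set the others to zero. Give each of them the outgoing weight $v/\sqrt{D'}$ and incoming weights $(\alpha_0,\pm\alpha_1e_i)/\sqrt{D'}$, using the $2m$ signed coordinate vectors equally often. Then $W_2\phi(W_1X)=v\alpha_1/(2\sqrt m)$ for every $\zeta$. A minimizer of $J$ on $[0,\infty)^3$ therefore gives a global minimizer of $R$.

At this minimizer $J\le\log2$, so $v,\alpha_0,\alpha_1\le C$. Since $\gamma\le1/10$, for large $D$ we have $J(1,1,0)\le\log2-1/20$. On the other hand, $J\ge\log2-v\max\{\alpha_0,\alpha_1\}$, so $v\ge c$. The derivative of $J$ in $\alpha_1$ is negative at $\alpha_1=0$, so it vanishes at the minimizer. This gives
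\[
\gamma\alpha_1=\frac v{4\sqrt m}\Big|\cL_v'\Big(\frac{v\alpha_1}{2\sqrt m}\Big)\Big|\ge\frac c{\sqrt m}.
\]

Condition on the input being of the second kind. Sum the coordinates of $T_1$ over the $D'/(2m)$ neurons that use $+e_i$, and divide by the square root of their number. The result is
\[
\frac{\sqrt D\,\alpha_1}{\sqrt2\,m}\,\phi(\zeta_i)+\mathcal N(0,\sigma^2),\qquad\text{where}\quad\frac{\sqrt D\,\alpha_1}{m}\ge c\sqrt{\frac D{m^3}}\ge c .
\]
These are $m$ independent binary channels, each carrying at least $c$ nats. Hence $\I(X;T_1)\ge cm/2$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:none}}\label{app:none}
\begin{IEEEproof}
It suffices to treat $\gamma=0$, since the initialization does not depend on $\gamma$. Write $X=\zeta/\sqrt D$ and $M=W_1(0)$, so that $S_1(t)=\tanh(W_1(t)\zeta)$. Expectations now include the initialization, and constants depend only on $\sigma$.

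The loss is nonnegative and $\E R(W(0))\le C$. Along gradient flow, $\|W(t)-W(0)\|^2\le t\int_0^t\|\dot W\|^2\le tR(W(0))$. Hence
\[
\E|S_1(t)-S_1(0)|^2\le\E\|W_1(t)-M\|^2\le Ct .
\]
Let $U=M^TT_1(t)$. The vector $M\zeta$ is standard Gaussian, so with $G\sim\mathcal N(0,1)$,
\[
\E\langle\zeta,U\rangle=\E\langle M\zeta,S_1(t)\rangle\ge D\,\E[G\tanh G]-C\sqrt{Dt}.
\]
This is at least $cD$ when $t$ is at most a small multiple of $D$. Also $\E|U|^2\le CD$, because $\E\|M\|_{op}^2\le C$ and $|T_1|\le\sqrt D+\sigma|Z_1|$.

Let $\hat\zeta=\E[\zeta\,|\,T_1(t),W(0)]$. Then $\E\langle\hat\zeta,U\rangle=\E\langle\zeta,U\rangle$, so the Cauchy--Schwarz inequality gives $\E|\hat\zeta|^2\ge cD$. The coordinates of $\zeta$ are independent uniform signs. By Pinsker's inequality,
\[
\I(X;T_1(t)\,|\,W(0))\ge\sum_i\I(\zeta_i;T_1(t)\,|\,W(0))\ge\tfrac12\E|\hat\zeta|^2\ge cD .
\]
The left side is the expectation of $\I(X;T_1)$ at time $t$ over the initialization.
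\end{IEEEproof}
\end{document}
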